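# When groupwise information sharing forces ingroup favoritism, and how far it can be reversed

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Nakamura and Masuda found that two reputation assignment rules, simple standing and stern judging, produce ingroup favoritism when each group keeps its own record of reputations, although nobody refers to group identity. We ask whether the direction of this bias is a property of the two rules or a requirement of stable cooperation.

**Results:** We analyze their model without mean-field approximation, for all stochastic second-order assignment rules with finitely many reputation values. Stability refers to invasion by other action rules. Suppose that groupmates meet at least as often as under random pairing. With two reputation values, every stable population that cooperates at all favors the ingroup. With three values, stable outgroup favoritism and stable impartiality both exist, for every benefit $b$ and cost $c<b$, provided that groupmates meet strictly more often than under random pairing. With any number of values, the probability of helping an outsider in a stable population exceeds that of helping an insider by less than $b/(b+c)$. Three values approach this bound as intergroup encounters become rare. In that limit, we determine all pairs of ingroup and outgroup cooperation rates that stable populations attain.

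**Conclusions:** In this setting, ingroup favoritism is a necessary consequence of enforcing cooperation with binary reputations. A third value removes the necessity, but perfect outgroup favoritism remains impossible.

## Background

In indirect reciprocity, a player pays the cost of helping because the resulting reputation attracts help from third parties [1,2]. Nakamura and Masuda [3] studied a population in which reputations circulate within groups but not between them. All groups apply the same rule, yet independent errors make their records diverge. Under simple standing and stern judging, the divergence makes players help insiders more often than outsiders. Under image scoring, there is no bias, and cooperation is unstable.

Their measure of bias ranges from $-1$, perfect outgroup favoritism, to $1$, perfect ingroup favoritism. All of their stable examples lie in the positive half. Later studies have treated competition between groups with different rules [4] and the dependence of stability on agreement between observers [5,6]. To our knowledge, none has asked whether the negative half, or even zero, is compatible with stable cooperation under a common rule.

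There is a reason to expect that it is not. An observer must reward those who act on its advice, and only insiders receive that advice. On the other hand, a donor also cares about the verdicts of other groups, and an observer who notices disobedience learns something about who the outsiders are.

In the present study, we show that the outcome depends on the number of reputation values. When groupmates meet more often than by chance, two values force ingroup favoritism, whereas three suffice to reverse it. We also find the exact limit to the reversal among second-order rules.

## Methods

### Model

The population structure is that of Ref. [3]. An infinite population consists of $M\ge2$ groups of equal size. A donor meets a recipient from the same group with probability $\theta\in(0,1)$, and one from a uniformly chosen other group otherwise. The donor cooperates ($a=\mathrm C=1$), paying $c>0$ to provide $b>c$, or defects ($a=\mathrm D=0$). We write
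$$
\gamma=\frac cb,\qquad \lambda=\frac{M\theta-1}{M-1}.
$$
Random pairing corresponds to $\theta=1/M$, that is, $\lambda=0$.

Each group has an observer, who attaches one of $K$ reputation values to every player. A donor whose observer attaches $r$ to the recipient takes action $\sigma(r)\in\{0,1\}$. We call $r$ *good* if $\sigma(r)=1$ and *bad* otherwise.

After the game, the $M$ observers independently reassess the donor. An observer who attaches $r$ to the recipient and sees action $a$ assigns $r'$ with probability $\Phi(r'\mid a,r)$. This is a general second-order assignment rule. We call $(\sigma,\Phi)$ a *norm*. Neither component refers to group identity.

The rule $\Phi$ includes assignment errors, so we require all its entries to be positive. Conversely, for every sufficiently small $\mu$, a given positive $\Phi$ results from an intended rule whose output is replaced, with probability $\mu$, by a uniformly chosen other value. Rules with zero entries will appear only as limits of positive ones.

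The probability of receiving a good value and the reward for cooperation are
$$
h(a,r)=\sum_{r'\text{ good}}\Phi(r'\mid a,r),\qquad \Delta(r)=h(\mathrm C,r)-h(\mathrm D,r).
$$

### Analysis Methods

#### Equilibrium reputations

Let $p_k(\mathbf r)$ be the fraction of group $k$ that has the vector of values $\mathbf r=(r_1,\dots,r_M)$. Put $W_{kk}=\theta$ and $W_{kj}=(1-\theta)/(M-1)$ for $j\ne k$. The reputation dynamics of Ref. [3] read
$$
\frac{d}{dt}p_k(\mathbf r)=-p_k(\mathbf r)+\sum_{j,\mathbf r'}W_{kj}\,p_j(\mathbf r')\prod_{\ell=1}^M\Phi\bigl(r_\ell\mid\sigma(r'_k),r'_\ell\bigr).\tag{1}
$$
This is the forward equation of a finite Markov chain on pairs $(k,\mathbf r)$ with positive transition probabilities. Its equilibrium is unique, globally attracting, and invariant under permutations of the groups.

We use three pairs of random values at equilibrium:

- $(s,o)$ are attached to a random player by that player's own observer and by a random other observer.
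- $(x,y)$ are attached to the recipient of a random game by the donor's observer and by a random other observer.
- $(x^*,y^*)$ are attached to a random player by two distinct random observers. This pair is exchangeable.

Equation (1) says that drawing $(x,y)$, and then drawing independently from $\Phi(\cdot\mid\sigma(x),x)$ and $\Phi(\cdot\mid\sigma(x),y)$, produces the law of $(s,o)$. Hence the probabilities of helping an insider and an outsider are
$$
p_{\rm in}=E\,\sigma(s)=E\,h(\sigma(x),x),\qquad p_{\rm out}=E\,\sigma(o)=E\,h(\sigma(x),y).\tag{2}
$$
As in Ref. [3], the cooperativeness and the ingroup bias are
$$
\psi=\theta p_{\rm in}+(1-\theta)p_{\rm out}=E\,\sigma(x),\qquad \rho=p_{\rm in}-p_{\rm out}.
$$

Conditioning on whether the donor and recipient are groupmates gives
$$
\operatorname{Law}(x)=\theta\operatorname{Law}(s)+(1-\theta)\operatorname{Law}(o),\qquad \operatorname{Law}(x,y)\ge\theta\operatorname{Law}(s,o).\tag{3}
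$$
For $\theta\ge1/M$, a game can also be sampled by choosing the recipient first. With probability $\lambda$ the donor comes from the same group, and otherwise from a group chosen uniformly among all $M$. Thus
$$
\operatorname{Law}(x,y)=\lambda\operatorname{Law}(s,o)+(1-\lambda)\operatorname{Law}(x^*,y^*),\tag{4}
$$
and in particular
$$
P(x=r)-P(y=r)=\lambda\,[P(s=r)-P(o=r)].\tag{5}
$$
Finally, $x$ and $y$ are conditionally independent given the recipient's last game as a donor and the identities of the two observers. We never assume that they are independent unconditionally.

#### Stability against invasion by mutants

For a function $f$ of the reputation value, define
$$
Lf(r)=\theta f(r)+(1-\theta)E[f(y)\mid x=r].
$$
A rare mutant with action rule $\sigma'$ earns
$$
b\,E\bigl[\theta h(\sigma'(x),x)+(1-\theta)h(\sigma'(x),y)\bigr]-c\,E\sigma'(x)
=\text{const}+b\,E\bigl[\sigma'(x)(L\Delta(x)-\gamma)\bigr].
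$$
We call a norm *stable* if $\sigma$ earns strictly more than every other action rule. Every value occurs with positive probability, so stability is equivalent to
$$
L\Delta(r)>\gamma\ \text{ for good }r,\qquad L\Delta(r)<\gamma\ \text{ for bad }r.\tag{6}
$$
For $K=2$, this is the criterion of Ref. [3], resistance to unconditional cooperators and defectors. Murase and Hilbe [6] use the same linear payoff calculation for populations without groups.

If $\sigma$ is constant, then $\Delta=0$ and only unconditional defection is stable. We therefore assume that both good and bad values exist.

**Lemma 1.** *If $\theta\ge1/M$, then $E[f(x)Lf(x)]>0$ for every nonzero $f$. In particular, $L$ is invertible.*

*Proof.* Let $F$ be the average of $f$ over the recipient's $M$ values. Since $\theta=\lambda+(1-\lambda)/M$,
$$
E[f(x)Lf(x)]=\lambda E f(x)^2+(1-\lambda)E[f(x)F].
$$
The sampling procedure behind Eq. (4) gives $Ef(x)^2\ge\lambda Ef(s)^2$ and $E[f(x)F]=\lambda E[f(s)F]+(1-\lambda)EF^2$. With $U=\lambda f(s)$ and $V=(1-\lambda)F$, we obtain
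$$
E[f(x)Lf(x)]\ge E[U^2+UV+V^2]\ge\tfrac34EV^2.
$$
The last term is positive because every vector $(r,\dots,r)$ has positive probability. ∎

## Results

Table 1 collects the main results.

**Table 1. Stable norms when $1/M\le\theta<1$.**

| Values | Ingroup bias | Attainable pairs as $\theta\to1$ |
|---|---|---|
| $K=2$ | Always $\rho>0$ | $p_{\rm out}\le p_{\rm in}$ |
| $K\ge3$ | Always $\rho>-b/(b+c)$; both $\rho<0$ and $\rho=0$ occur if $\theta>1/M$ | $p_{\rm out}\le(b+c\,p_{\rm in})/(b+c)$ |

### Two Reputation Values

Let the values be G (good) and B (bad). By Eq. (6), the norm is stable when $L\Delta(\mathrm B)<\gamma<L\Delta(\mathrm G)$. We denote the width of this window by $\omega=L\Delta(\mathrm G)-L\Delta(\mathrm B)$.

**Theorem 1.** *Let $K=2$ and $\theta\ge1/M$. If the norm is stable and all entries of $\Phi$ are at least $\mu>0$, then*
$$
\rho\ge\frac{\mu(1-\mu)}{1+\lambda}\,\omega>0.
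$$

*Proof.* Put
$$
u=h(\mathrm C,\mathrm G)-h(\mathrm C,\mathrm B),\qquad v=h(\mathrm D,\mathrm B)-h(\mathrm D,\mathrm G),
$$
and $\delta=u+v=\Delta(\mathrm G)-\Delta(\mathrm B)$. Let $\alpha=P(x=\mathrm G,y=\mathrm B)$ and $\beta=P(x=\mathrm B,y=\mathrm G)$. Equation (2) gives $\rho=\alpha u+\beta v$, and Eq. (5) gives $\alpha-\beta=\lambda\rho$. Therefore
$$
\rho=\frac{\delta\,P(x\ne y)}{2-\lambda(u-v)}.\tag{7}
$$
The denominator lies in $(0,\,2+2\lambda]$. Conditional independence gives $P(x\ne y)\ge2\mu(1-\mu)$.

It remains to show that $\delta\ge\omega>0$. Because $\Delta=\Delta(\mathrm B)+\delta\sigma$, we have $\omega=\delta\chi$, where $\chi=L\sigma(\mathrm G)-L\sigma(\mathrm B)\le1$. Lemma 1 with $f=\sigma-\psi$ gives $\psi(1-\psi)\chi>0$. Stability gives $\omega>0$, and so $\delta\ge\omega$. ∎

A single quantity, $\delta$, thus creates both the incentive to discriminate by reputation and the bias between groups. Image scoring has $\delta=0$ and produces neither.

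### Three Reputation Values

We add a second bad value X, so that donors help G and refuse B and X. A *marking rule* is specified by the six probabilities $h(a,r)$. The observer assigns G with probability $h(a,r)$. Otherwise, it assigns B if $a=\sigma(r)$ and X if $a\ne\sigma(r)$.

The value X records that the donor did something the observer would not have advised. Apart from errors, an observer never attaches X to a member of its own group. When $\theta>1/M$, a donor who meets an X recipient is therefore disproportionately likely to be an outsider. Leniency toward such donors benefits the outgroup.

**Theorem 2.** *Let $M\ge2$, $1/M<\theta<1$, and $b>c>0$.*

*(a) There is a stable three-valued norm with $\rho<-\lambda(1-\gamma)^2/18$.*

*(b) For every $\varepsilon\in(0,1)$, there is a stable three-valued norm with $\rho=0$ and $\psi>1-\varepsilon$.*

The proof is in Appendix A. The bias in (a) does not shrink with the error rate, because the same $\Phi$ is available at every sufficiently small error rate.

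For a concrete example, take $M=2$, $\theta=0.9$, and the following marking rule.

| | $r=\mathrm G$ | $r=\mathrm B$ | $r=\mathrm X$ |
|---|---|---|---|
| $h(\mathrm C,r)$ | 0.8 | 0.1 | 1 |
| $h(\mathrm D,r)$ | 0.6 | 0.1 | 1 |

Here $L\Delta(\mathrm G)\ge0.18$, and $L\Delta\le0.02$ on B and X. For any $\gamma\in(0.02,0.18)$, the norm is therefore stable under sufficiently rare errors.

Without errors, Eq. (1) reduces to a linear system for the states $(s,o)=$ GG, GB, GX, BG, BB, BX. To three decimals, their probabilities are $0.297,\ 0.065,\ 0.084,\ 0.356,\ 0.063,\ 0.135$. Players help about 45% of insiders and 65% of outsiders.

### Any Number of Reputation Values

Adding further values cannot push the reversal arbitrarily far.

**Theorem 3.** *If $\theta\ge1/M$, every stable norm with finitely many values satisfies*
$$
\rho>-\frac{b}{b+c}.
$$

*Proof.* Since $\Delta<1$, Eq. (6) implies
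$$
\theta\Delta(r)+1-\theta>\gamma\qquad\text{for every good }r.\tag{8}
$$

*Case $\theta\ge1/2$.* For good $r$, put $m(r)=P(s\text{ is bad},\,o=r)>0$. Summing over good values gives $\sum_r m(r)\ge p_{\rm out}-p_{\rm in}=-\rho$. Equations (2) and (3) give
$$
p_{\rm in}\ge(1-\theta)\sum_r m(r)h(\mathrm C,r),\qquad 1-p_{\rm out}\ge\theta\sum_r m(r)[1-h(\mathrm D,r)].\tag{9}
$$
Moreover,
$$
(1-\theta)h(\mathrm C,r)+\theta[1-h(\mathrm D,r)]=\theta\Delta(r)+1-\theta+(2\theta-1)[1-h(\mathrm C,r)],
$$
which exceeds $\gamma$ by Eq. (8). Adding the two inequalities in Eq. (9) yields $1+\rho>\gamma\sum_rm(r)\ge-\gamma\rho$. Hence $\rho>-1/(1+\gamma)$.

*Case $1/M\le\theta<1/2$.* Equations (2) and (4) give
$$
-\rho=\lambda E\bigl[h(\sigma(s),o)-h(\sigma(s),s)\bigr]+(1-\lambda)E\bigl[\sigma(x^*)(\Delta(y^*)-\Delta(x^*))\bigr].
$$
The first expectation is at most 1. In the second, the event that both values are good contributes zero by exchangeability. When $x^*$ is good and $y^*$ is bad, Eq. (8) and $|\Delta|<1$ give
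$$
\Delta(y^*)-\Delta(x^*)<t,\qquad t=\min\{2,\,(1-\gamma)/\theta\}.
$$
Let $N$ be the number of observers who attach a good value to the player, and put $z=M/(M-1)$. The last event has probability $E[N(M-N)]/[M(M-1)]$, which lies in $(0,z/4]$. Since $1-\lambda=(1-\theta)z$,
$$
-\rho<Q(z),\qquad Q(z)=1-(1-\theta)z+\tfrac14(1-\theta)tz^2.
$$

We have $1<z\le1/(1-\theta)$ and $1+\gamma\le2-t\theta$. Because $Q$ is convex, it suffices to prove $(2-t\theta)Q\le1$ at the two ends of this interval.

At $z=1$,
$$
(2-t\theta)Q=\tfrac14(2-t\theta)\,[4\theta+(1-\theta)t].
$$
The two factors are positive and sum to $2+4\theta+(1-2\theta)t\le4$, so their product is at most 4.

At $z=1/(1-\theta)$,
$$
(2-t\theta)Q=\frac{t(2-t\theta)}{4(1-\theta)}.
$$
This is increasing in $t\in[0,2]$ and equals 1 at $t=2$. ∎

The first case shows the reason for the bound. Under outgroup favoritism, outsiders keep refusing their own groupmates, whom the observer regards as good. The observer cannot simply overlook these refusals, because its own members would then refuse too.

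### Rare Intergroup Encounters

Fix $M$, $b$, and $c$. Let $S_K$ be the set of limits of $(p_{\rm in},p_{\rm out})$ along sequences in which $\theta_n\to1$ and the $n$th norm has $K$ values and is stable at $\theta_n$.

**Theorem 4.** *Within the unit square,*
$$
S_2=\{p_{\rm out}\le p_{\rm in}\},\qquad S_K=\Bigl\{p_{\rm out}\le\frac{b+c\,p_{\rm in}}{b+c}\Bigr\}\quad\text{for every }K\ge3.
$$

The proof is in Appendix B. Since $(0,\,b/(b+c))\in S_3$, the constant in Theorem 3 is the best one that holds uniformly in $\theta$, for every $M$, $b$, and $c$. In this limit, the third value adds a triangle of outcomes, and further values add nothing.

### Disassortative Pairing

The assumption $\theta\ge1/M$ cannot be omitted from Theorem 1 or Theorem 3.

**Proposition 5.** *Let $M=2$, $b>c>0$, and $\varepsilon>0$. There is a two-valued norm that is stable and has $\rho<-1+\varepsilon$ for all sufficiently small $\theta$.*

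*Proof.* Put $e=1-\sqrt\gamma$. Add errors of probability $\mu$ to the rule
$$
h(\mathrm C,\mathrm G)=0,\qquad h(\mathrm D,\mathrm G)=h(\mathrm C,\mathrm B)=1,\qquad h(\mathrm D,\mathrm B)=e.
$$
For $M=2$, the pair $(x,y)$ equals the recipient's $(s,o)$ with probability $\theta$ and $(o,s)$ otherwise. Thus $(s,o)$ follows a four-state chain. At fixed $\mu>0$, its stationary law $P$ is continuous in $\theta\in[0,1]$, so it suffices to treat $\theta=0$.

Without errors, the state BG is absorbing and reachable from every state. As $\mu\to0$, we therefore have $\rho\to-1$ and $L\Delta(\mathrm G)\to1-e>\gamma$.

The transition from BB to GB gives $P(\mathrm{GB})\ge[e(1-e)-O(\mu)]P(\mathrm{BB})$. Since $\Delta(\mathrm B)\to1-e$ and $\Delta(\mathrm G)\to-1$,
$$
\limsup_{\mu\to0}L\Delta(\mathrm B)\le\frac{(1-e)-e(1-e)}{1+e(1-e)}=\frac{\gamma}{1+e(1-e)}<\gamma.
$$
Hence Eq. (6) holds for small $\mu$. ∎

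## Discussion

Nakamura and Masuda [3] obtained the sign of the bias for three rules and for mixtures of two of them, using a mean-field approximation and simulations. For $\theta\ge1/M$, Theorem 1 shows that their finding holds exactly for every stable binary second-order rule. No adjustment of sternness or generosity removes the bias without also removing strict stability. Theorem 2 shows that this conclusion depends on reputations being binary.

Masuda [7] obtained ingroup favoritism in a model in which norms and action rules may depend on group membership. Our observers have no access to membership, but a marking rule partly recovers it from behavior. A rule that is the same for everybody can therefore act as a double standard, in either direction.

Kessinger, Tarnita, and Plotkin [4] studied groups with different sizes and norms. They noted that a group using image scoring can rate another group above itself. That observation differs from ours in two respects. First, the two groups use different rules. Second, image scoring gives no strict incentive to discriminate. In Theorem 2, all groups use one rule, and every other action rule is strictly worse.

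Murase and Hilbe [6] proved that stable cooperation requires correlated opinions, and Fujimoto and Ohtsuki [5] analyzed the distribution of opinions under private assessment. Neither analysis concerns the sign of a bias between groups. Lemma 1 supplies the form of positive correlation that holds with finitely many observers, and Eq. (7) connects it to the bias. Three-valued reputations were examined by Tanabe, Suzuki, and Masuda [8] in a population without groups. Our construction in Appendix A starts from rules that make donors indifferent between the two actions. That idea comes from belief-free community enforcement [9] and generous scoring [10].

The results have several limits. The three-valued norms are stochastic and chosen to suit the parameters, and the payoff margins in Theorem 2 may be small. We have shown that these norms resist mutant action rules, not that competition between assignment rules would select them. Theorem 2 does not cover $\theta=1/M$, and Theorem 4 does not give the attainable region at a fixed $\theta$. Unequal groups and rules that use the donor's previous reputation remain to be examined.

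## Conclusion

We considered second-order norms in populations whose groupmates meet more often than by chance. With two reputation values, stable cooperation always favors the ingroup. With three, it can be impartial or favor the outgroup. The advantage of the outgroup can approach $b/(b+c)$, and no finite number of values allows it to reach that level.

## Appendices

### A. Proof of Theorem 2

We first show that indifference can be turned into strict stability.

**Lemma 2.** *Let $\theta\ge1/M$. Let $\Phi_\tau$ be positive rules on $\{\mathrm G,\mathrm B,\mathrm X\}$ that depend continuously on $\tau$ in a compact interval and satisfy $\Delta\equiv\gamma$. Then there are continuous families of stable norms that approximate $\Phi_\tau$ uniformly.*

*Proof.* By Lemma 1, $\xi=L^{-1}(2\sigma-1)$ exists and is continuous in $\tau$. For small $\eta>0$, add $\eta\xi(r)$ to $\Phi_\tau(\mathrm G\mid\mathrm C,r)$ and subtract it from $\Phi_\tau(\mathrm B\mid\mathrm C,r)$. The new reward is $\gamma+\eta\xi$. The new operator $L_\eta$ fixes constants, so
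$$
L_\eta(\gamma+\eta\xi)-\gamma=\eta L_\eta\xi.
$$
As $\eta\to0$, $L_\eta\xi\to2\sigma-1$ uniformly in $\tau$. Hence Eq. (6) holds for small $\eta$. ∎

Now consider the marking rule
$$
h(a,r)=\gamma a+(1-\gamma)\bigl(p+\tau\mathbf 1\{r=\mathrm X\}\bigr),\qquad 0<p<1,\quad 0<p+\tau\le1.
$$
It has $\Delta\equiv\gamma$. Since $h_{\min}=\min_{a,r}h(a,r)>0$, the all-G vector in any group can be reached in one step from every state. The equilibrium is therefore unique and continuous under perturbations of the rule, and Eqs. (2)–(5) still apply.

We have $P(s=\mathrm X)=0$. Put $q=P(o=\mathrm X)$. Equations (2) and (5) give
$$
\rho=-\lambda(1-\gamma)\tau q,\qquad \psi=p+\tau\bar q,\tag{10}
$$
where $\bar q=\theta P(x=\mathrm X)+(1-\theta)P(y=\mathrm X)\in[0,q]$.

An outgroup observer assigns X with probability $1-h(\mathrm D,\mathrm G)$ when $x$ is bad and $y=\mathrm G$. By conditional independence,
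$$
q\ge(1-\psi)\,h_{\min}\,[1-h(\mathrm D,\mathrm G)]>0.\tag{11}
$$
Here $\psi<1$, because $\psi=1$ would imply $p_{\rm in}=h(\mathrm C,\mathrm G)<1$.

If $p+\tau<1$, we can make the rule positive by interchanging the outputs B and X with a small probability. This leaves $h$ unchanged.

*(a)* Take $p=\tau=1/2$. Then $h_{\min}=h(\mathrm D,\mathrm G)=(1-\gamma)/2$ and $1-\psi\ge(1-q)/2$. Equation (11) gives $q\ge(1-q)(1-\gamma^2)/8$, so
$$
q\ge\frac{1-\gamma^2}{9-\gamma^2}>\frac{1-\gamma}9.
$$
By Eq. (10), $\rho<-\lambda(1-\gamma)^2/18$. This strict inequality survives when we lower $\tau$ slightly, make the rule positive, and apply Lemma 2.

*(b)* Choose $p$ and $\tau_0>0$ with $1-\varepsilon<p-\tau_0$ and $p+\tau_0<1$. By Eqs. (10) and (11), $\psi>1-\varepsilon$ throughout $[-\tau_0,\tau_0]$, while $\rho$ is positive at $-\tau_0$ and negative at $\tau_0$. These properties survive when we make the family positive and apply Lemma 2. The intermediate value theorem then gives a stable member with $\rho=0$. ∎

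### B. Proof of Theorem 4

**Necessity.** For $K=2$, apply Theorem 1. For general $K$ and $\theta>1-\gamma$, Eq. (8) gives
$$
\theta[1-h(\mathrm D,r)]\ge\theta\Delta(r)>\gamma-1+\theta>0
$$
for good $r$. The second inequality of Eq. (9) then yields $1-p_{\rm out}\ge(\gamma-1+\theta)(p_{\rm out}-p_{\rm in})$. Letting $\theta\to1$ gives the stated constraint.

**Reduction to a pair chain.** Each $S_K$ is closed by a diagonal argument. Also $S_K\subseteq S_{K+1}$, because splitting a value into two equiprobable copies changes neither stability nor the cooperation rates.

For a rule $\Phi$, possibly with zero entries, define the *pair chain*. It moves from $(s,o)$ to independent draws from $\Phi(\cdot\mid\sigma(s),s)$ and $\Phi(\cdot\mid\sigma(s),o)$.

**Lemma 3.** *Suppose that $\Delta\ge\gamma$ on good values, $\Delta\le\gamma$ on bad values, and the pair chain has a unique stationary law $P$. Then $(P(s\text{ is good}),P(o\text{ is good}))\in S_K$.*

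*Proof.* Mix into $\Phi$, with weight $1/n$, a positive rule that satisfies the inequalities strictly. Since $|L\Delta-\Delta|\le2(1-\theta)$, the mixture is stable at some $\theta_n>1-1/n$. By Eq. (3), the laws of $(x,y)$ and $(s,o)$ differ by at most $1-\theta_n$ in total variation. Every limit of the laws of $(s,o)$ is therefore stationary for the pair chain and equals $P$. ∎

Fix $p\in(0,1)$ and $0<\kappa<1-\gamma$. All rules below have
$$
h(\mathrm C,\mathrm G)=1-\kappa(1-p),\qquad h(\mathrm D,\mathrm B)=\kappa p.
$$
After the first step, the coordinate $s$ moves between G and B, and $P(s=\mathrm G)=p$ in the stationary state. Write $g=P(o=\mathrm G)$. In each family below, $g$ is continuous in $\tau\in[0,1]$ because the stationary law is unique. Constants in $O(\kappa)$ may depend on $p$.

**Two values.** Set
$$
h(\mathrm D,\mathrm G)=\tau[h(\mathrm C,\mathrm G)-\gamma],\qquad h(\mathrm C,\mathrm B)=\tau[h(\mathrm D,\mathrm B)+\gamma].
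$$
The inequalities of Lemma 3 hold. The state BB is reachable in one step from every state, which gives uniqueness.

At $\tau=1$,
$$
h(a,r)=\gamma a+\kappa p+(1-\gamma-\kappa)\sigma(r).\tag{12}
$$
Thus $p-g=(1-\gamma-\kappa)(p-g)$, and $g=p$.

At $\tau=0$, the value $o=\mathrm G$ arises only from the states GG and BB. Hence
$$
P(\mathrm{BG})\le\kappa,\qquad P(\mathrm{GG})\le[1-\kappa(1-p)]P(\mathrm{GG})+\kappa^2,
$$
so $g=O(\kappa)$. Varying $\tau$, letting $\kappa\to0$, and taking the closure gives the whole triangle $p_{\rm out}\le p_{\rm in}$.

**Three values.** Use the marking rule given by Eq. (12) for $r\in\{\mathrm G,\mathrm B\}$, and set
$$
h(a,\mathrm X)=(1-\tau)h(a,\mathrm B)+\tau.
$$
Then $\Delta(\mathrm G)=\Delta(\mathrm B)=\gamma$ and $\Delta(\mathrm X)=(1-\tau)\gamma$. The state GG is reachable in one step from every state, so Lemma 3 applies. At $\tau=0$, the values B and X are equivalent and $g=p$.

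At $\tau=1$, the value $o=\mathrm X$ is always followed by $o=\mathrm G$. Thus $o=\mathrm B$ arises only from GG and BB, and $o=\mathrm X$ arises only from GB and BG. Stationarity gives
$$
P(\mathrm{GB})\le\kappa,\qquad P(\mathrm{BB})\le(1-\kappa p)P(\mathrm{BB})+\kappa^2,\qquad P(\mathrm{GX})\le P(\mathrm{GB})+\kappa.
$$
All three probabilities are $O(\kappa)$. Since $1-h(\mathrm D,\mathrm G)=\gamma+O(\kappa)$, it follows that
$$
1-g=\gamma P(\mathrm{BG})+O(\kappa),\qquad g-p=P(\mathrm{BG})+O(\kappa).
$$
Therefore $g\to(1+\gamma p)/(1+\gamma)$ as $\kappa\to0$. Varying $\tau$ and taking the closure gives every point between the diagonal and the upper boundary. Together with $S_2\subseteq S_3\subseteq S_K$, this proves the theorem. ∎
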